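# Minimax Closed-Loop System Identification in Polynomial Time using Autoregressive Processes and Weighted Hankel Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to identify a plant under feedback is to fit a long autoregressive model and then reduce it. Lee and Lamperski bounded the finite data part of the prediction error of such a method by a multiple of $p/\sqrt T$, where $p$ is the autoregressive order and $T$ is the number of samples. We modify the reduction step and obtain the rate $n\,(n_u+n_y+\log(1+\Lambda/n))/T$. Here $n$ is the plant order, $n_u$ and $n_y$ count the inputs and outputs, and $\Lambda$ is a group delay determined by the poles of the Kalman filter. No factor grows with $p$ or $T$, and no lower bound on Hankel singular values is needed. The algorithm uses only linear algebra and convex programs of polynomial size, and it returns a stable predictor of order at most $2n$. A lower bound shows that the rate, including its logarithm, is optimal up to a constant that depends only on the conditioning of the closed loop.

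## I. Introduction

A model identified from data is judged by how well it predicts data that it has not seen. When the data come from a feedback loop, the inputs are correlated with earlier noise, and many open-loop methods become biased. A classical remedy is to fit a vector autoregressive model with exogenous inputs (VARX) of high order $p$, and then reduce it [2], [3]. Lee and Lamperski [1] gave a non-asymptotic analysis of one such method, called REDAR. Their bound on the excess prediction error has a truncation term, a reduction term, and a finite data term of order $p/\sqrt T$.

Later work improved the dependence on $T$. Lale et al. [4] obtained closed-loop parameter errors of order $T^{-1/2}$ up to logarithms, and [5] surveys bounds of this type for autoregressive models. The resulting prediction bounds still pay for the length of the autoregression. So does the recent bound of Sattar et al. [6] for two-layer autoregressive models. This cost is significant: if the filter coefficients decay like $\rho^t$, then $p$ is taken of order $\log T/(1-\rho)$.

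The closest earlier result is due to H. Lee [7]. For open-loop data with white inputs and no process noise, a multiscale Hankel SVD attains squared $\mathcal H_2$ error of order $n(n_u+n_y+\log p)\log p/T$. With process noise, that bound acquires a further factor of $p$. For the related problem of denoising a scalar linear recurrence, Ostrovskii [8] gives a tractable estimator that is optimal up to logarithmic factors. Stamouli et al. [9] show that the prediction error method attains the parameter count divided by $T$. Their estimator is a global minimizer of a nonconvex cost, and their burn-in time depends on identifiability constants, which degenerate near pole-zero cancellations.

Our contribution is a tractable variant of REDAR that attains the minimax rate in closed loop, for any number of inputs and outputs, with no logarithmic loss. It alternates two steps. The first denoises the part of a VARX fit that the current poles do not explain. The second is a Hankel-norm reduction whose frequency weight is chosen by a convex program.

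Several ideas are borrowed. The first step combines rational orthonormal bases [10] with wavelet shrinkage [11] and singular value thresholding [12], and it is related to atomic norm identification [13]. Its analysis rests on a weighted, matrix-valued version of Pekarskii's inequality [14], which we prove using a factorization in the style of Peller [15]. The second step uses weighted Hankel-norm approximation [16], [17]. The link between such approximation and $\mathcal H_2$ error appears in [18], and log-determinants serve as rank surrogates in [19]. Alternating two approximate projections is a device from compressive sensing [20].

Section II gives the problem, the algorithm and the main result, which is proved in Section III. Section IV contains the lower bound and treats unknown order. Section V gives an example.

## II. Problem and Results

### A. Notation and Terminology

Random signals are written in bold, and $\|\mathbf e\|_{\mathcal P}^2=\mathbb E\|\mathbf e_t\|^2$. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. The forward shift is $q$.

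For a matrix function $F(z)=\sum_tF_tz^{-t}$ on the unit circle, we call $t$ the *lag*. We write $\|F\|_\infty$ for the supremum of $\|F(z)\|$, $\|F\|_2^2$ for the mean of $\|F(z)\|_F^2$, and $\|F\|_1$ for the mean of $\|F(z)\|_*$. The inner product $\langle\cdot,\cdot\rangle$ is that of $\|\cdot\|_2$, and $F^*$ is the pointwise adjoint. The projection $P_+$ keeps the lags $t\ge1$, and $P_-=I-P_+$.

A *system* is a real, stable, strictly proper rational transfer matrix. Its *order* is its McMillan degree. If its poles are $a_1,\dots,a_r$, its *delay* is
$$\Lambda(F)=\max_{|z|=1}\sum_{i=1}^r\frac{1-|a_i|^2}{|z-a_i|^2}.$$
This is the peak group delay of a scalar all-pass filter with these poles. If all $|a_i|\le\rho$, then $\Lambda(F)\le2r/(1-\rho)$.

A *model space* is a space $\mathcal K=\{C(zI-A)^{-1}x\}$, where $A$ is stable and $x$ is free. We may choose coordinates with $A^\top A+C^\top C=I$, and complete to an orthogonal matrix $\begin{bmatrix}A&B_0\\C&\Theta_0\end{bmatrix}$. The *all-pass function* of $\mathcal K$ is $\Theta=\Theta_0+C(zI-A)^{-1}B_0$, and it is unitary on the circle. For $\mathcal K=\{0\}$ we take $\Theta=I$. Let $\Pi_{\mathcal K}$ project each column orthogonally onto $\mathcal K$. It is standard [10] that, for $F=P_+F$,
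$$F-\Pi_{\mathcal K}F=\Theta P_+(\Theta^*F),\qquad\|\Pi_{\mathcal K}F\|_2=\|P_-(\Theta^*F)\|_2.\tag{1}$$

### B. Problem Setup

As in [1], the plant and controller are
$$\begin{aligned}\mathbf x_{t+1}&=A\mathbf x_t+B\mathbf u_t+K\mathbf e_t,&\mathbf y_t&=C\mathbf x_t+\mathbf e_t,\\ \mathbf s_{t+1}&=A^F\mathbf s_t+B_1^F\mathbf y_t+B_2^F\mathbf v_t,&\mathbf u_t&=C^F\mathbf s_t+D_1^F\mathbf y_t+D_2^F\mathbf v_t.\end{aligned}$$
The plant state has dimension $n_x$. The signals $\mathbf e$ and $\mathbf v$ are independent Gaussian white noises with covariances $\Psi\succ0$ and $I$, and $D_2^F$ is invertible. The loop is stable and in steady state, but the plant may be unstable.

Let $\mathbf z_t\in\mathbb R^{n_z}$ stack $\mathbf u_t$ and $\mathbf y_t$, so that $n_z=n_u+n_y$. Let $\mathbf d_t$ stack $\mathbf z_{t-1},\dots,\mathbf z_{t-p}$. Let $J$ be the transfer matrix from $(\Psi^{-1/2}\mathbf e,\mathbf v)$ to $\mathbf z$. The steady state Kalman filter $H^\star=C(zI-A+KC)^{-1}[B\ \ K]$ satisfies
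$$\mathbf y_t=H^\star(q)\mathbf z_t+\mathbf e_t.$$
We keep the hypothesis of [1] that, for some $L>0$ and $0<\rho<1$,
$$\|H^\star(z)\|\le L\quad\text{for all }|z|\ge\rho.\tag{2}$$

The matrix $Q=\mathbb E[\mathbf d_t\mathbf d_t^\top]$ is positive definite. Fix numbers $\sigma^2\ge\|\Psi\|$ and $0<\xi\le\lambda_{\min}(Q)$, and set
$$\chi=\|J\|_\infty^2/\xi\ge1.$$
If $JJ^*\succeq\xi I$ on the unit circle, the same $\xi$ works for every $p$. In [1], the role of $\xi$ is played by the smallest eigenvalue of the noise covariance. That number can exceed $\lambda_{\min}(Q)$, so we work with $Q$ directly.

A predictor $\hat H$ is evaluated through $\hat{\mathbf y}_t=\hat H(q)\mathbf z_t$ on an independent trajectory of the same loop.

### C. The Iterated REDAR Algorithm and its Prediction Error

Fix a target order $n\ge1$ and define
$$\omega(t)=n_z+\log\big(1+\min\{t,p\}/n\big),\qquad t\ge0.$$
This function is concave and nondecreasing, and $\omega(2t)\le2\omega(t)$.

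For $j\ge0$, let $\varphi_j$ be the piecewise linear tent that equals $1$ at $2^j$ and vanishes outside $I_j=(2^{j-1},2^{j+1})$. These tents sum to one at every integer $t\ge1$. Put $F^{(j)}=\sum_t\varphi_j(t)F_tz^{-t}$. Let $\mathcal S_\lambda$ be the map that replaces each singular value $x$ of a matrix by $(x-\lambda)_+$.

The algorithm has two subroutines. Each takes a level $\nu>0$ and an $n_y\times n_z$ filter $F$ with lags in $\{1,\dots,p\}$.

**Shrink$_\nu(F)$.** For each $j$, put $N_j=2^{j+1}$ and $\lambda_j=10\nu\sqrt{N_j\,\omega(2^j)}$. Apply $\mathcal S_{\lambda_j}$ to the values of $F^{(j)}$ at the $N_j$-th roots of unity. Invert the discrete Fourier transform and keep the lags in $I_j$. Return the sum over $j$. Only indices with $2^{j-1}<p$ contribute, and the result is real by conjugate symmetry.

**Reduce$_\nu(F)$.** If $pn_y\le2n$, return the model space of all columns with lags in $\{1,\dots,p\}$. Otherwise, let $\mathsf B$ stack $F_1,\dots,F_p$ vertically, and let $\mathsf A$ be the block shift $(x_1,\dots,x_p)\mapsto(x_2,\dots,x_p,0)$.

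1. For $\delta=\nu,2\nu,4\nu,\dots$, find a feasible symmetric $X$ whose value is within $1$ of the optimum of
$$\max\ \log\det X\quad\text{subject to}\quad\mathsf A^\top X\mathsf A\preceq X\preceq I,\quad\operatorname{Tr}(\mathsf B^\top X\mathsf B)\le\delta^2.\tag{3}$$
Stop as soon as $X$ has at most $2n$ eigenvalues below $1/7$.
2. Put $F_X=(X-\mathsf A^\top X\mathsf A)^{1/2}(zI-\mathsf A)^{-1}\mathsf B$. By spectral factorization, find a real matrix polynomial $V(z)$, invertible for $|z|\le1$, such that $V^*V=F_X^*F_X+(\delta^2/n_z)I$ on the circle.
3. Compute an optimal Hankel-norm approximant of $P_+(FV^{-1})$ of order at most $2n$. Return the model space of a minimal realization of it.

**Algorithm 1 (Iterated REDAR).** The inputs are $\mathbf z_{1-p},\dots,\mathbf z_T$ and $n,p,\sigma,\xi,L$.

1. Let $\bar s=\lceil\log_2T\rceil$. Take consecutive blocks of $\{1,\dots,T\}$ with lengths $m_s=\lfloor T/(2(\bar s+1-s)^2)\rfloor$, for $s=1,\dots,\bar s$. Put $\nu_s^2=2\sigma^2/(\xi m_s)$, $\mathcal K_0=\{0\}$ and $\hat H_0=0$.
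2. For $s=1,\dots,\bar s$:
   - Fit a VARX model $Y$ of order $p$ by least squares on block $s$.
   - Let $\Theta$ be the all-pass function of $\mathcal K_{s-1}$, and put $\hat R=\mathrm{Shrink}_{\nu_s}(P_+(\Theta^*Y))$.
   - Put $\tilde F=\Pi_{\mathcal K_{s-1}}Y+\Theta\hat R$, and let $F$ be its truncation to $p$ lags.
   - Put $\mathcal K_s=\mathrm{Reduce}_{\nu_s}(F)$ and $\hat H_s=\Pi_{\mathcal K_s}F$.
3. Return $\hat H=\hat H_{\bar s}$, scaled down if necessary so that $\|\hat H\|_2\le\sqrt{n_y}L$.

The output is a system of order at most $2n$. Estimates of $(A,B,C,K)$ can be read from any realization of it, as in REDAR.

**Theorem 1.** *Assume (2). There is a universal constant $c_0$ with the following property. Suppose that $T\ge2$ and $T\ge c_0\chi p^3n_z^2\log^3T$. Then, for every system $\bar H$ of order at most $n$,*
$$\mathbb E\|\mathbf y_t-\hat{\mathbf y}_t\|^2-\|\mathbf e\|_{\mathcal P}^2\lesssim\frac{\chi\sigma^2D}{T}+\|J\|_\infty^2\|H^\star-\bar H\|_2^2+n_yL^2\|J\|_\infty^2\Big(\chi\rho^{2p}+\frac1{T^2}\Big),\tag{4}$$
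*where*
$$D=n\left(n_z+\log\Big(1+\frac{\min\{\Lambda(\bar H),p\}}{n}\Big)\right).$$

In particular, take $n\ge n_x$, $\bar H=H^\star$ and $p=\lceil\log T/(1-\rho)\rceil$. Then the excess error is at most a universal multiple of
$$\frac{\chi\sigma^2n}{T}\Big(n_u+n_y+\log\frac1{1-\rho}\Big)+\frac{\chi n_yL^2\|J\|_\infty^2}{T^2}.$$

## III. Proof of Theorem 1

We show that each round contracts the error until it reaches the level $\nu_s\sqrt D$. Subsection A decomposes the error of a round. Subsections B and C describe the VARX fit. Subsection D analyzes the shrinkage step, and Subsection E analyzes the reduction step and completes the proof. Throughout, $\bar H$ is fixed, so that $D=n\,\omega(\Lambda(\bar H))$.

### A. Decomposition

The test innovation is independent of the test past and of $\hat H$. Therefore
$$\mathbb E\|\mathbf y_t-\hat{\mathbf y}_t\|^2-\|\mathbf e\|_{\mathcal P}^2=\mathbb E\|(\hat H-H^\star)J\|_2^2\le\|J\|_\infty^2\,\mathbb E\|\hat H-H^\star\|_2^2.\tag{5}$$

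The next lemma shows that the signal to be denoised has only poles of $\bar H$, wherever the estimated poles lie.

**Lemma 1.** *In round $s$, put $R=P_+(\Theta^*\bar H)$. Then $R$ is a system of order at most $n$, with $\Lambda(R)\le\Lambda(\bar H)$ and $\|R\|_2\le\|\hat H_{s-1}-\bar H\|_2$. Moreover,*
$$\|\tilde F-\bar H\|_2^2=\|\Pi_{\mathcal K_{s-1}}(Y-\bar H)\|_2^2+\|\hat R-R\|_2^2.$$

*Proof.* Let $(\bar A,\bar B,\bar C)$ be a minimal realization of $\bar H$. For $t\ge1$,
$$R_t=\Big(\sum_{u\ge0}\Theta_u^\top\bar C\bar A^u\Big)\bar A^{t-1}\bar B.$$
So the poles of $R$, with multiplicity, are among those of $\bar H$. By (1), $\bar H=\Pi_{\mathcal K_{s-1}}\bar H+\Theta R$ is an orthogonal decomposition, and this gives the identity. It also gives the bound on $\|R\|_2$, because the columns of $\hat H_{s-1}$ lie in $\mathcal K_{s-1}$. ∎

### B. Finite Model Order Error

Let $H^{\rm Tail}$ be the part of $H^\star$ with lags above $p$. Parseval's identity on the circle $|z|=\rho$ gives $\sum_t\rho^{-2t}\|H_t^\star\|_F^2\le n_yL^2$. Hence
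$$\|H^\star\|_2^2\le n_yL^2,\qquad\|H^{\rm Tail}\|_2^2\le\tau^2:=n_yL^2\rho^{2p}.\tag{6}$$

### C. Convergence of Empirical Means

Let $\mathcal F_s$ be generated by the noise up to the end of block $s$, and let $\mathcal F_0$ be generated by the noise up to time $0$. Then $\mathcal K_s$ is $\mathcal F_s$-measurable.

**Lemma 2.** *For each $s$ there is an event $\mathcal E_s\in\mathcal F_s$, of probability at least $1-T^{-3}$, on which $Y=H^\star+Z+U$. The filter $Z$ is real and has lags in $\{1,\dots,p\}$. For every $\mathcal F_{s-1}$-measurable $W$ and every $x\ge0$,*
$$\mathbb P\big(\mathcal E_s,\ \operatorname{Re}\langle Z,W\rangle>\nu_s\|W\|_2\sqrt{2x}\ \big|\ \mathcal F_{s-1}\big)\le e^{-x}.\tag{7}$$
*The remainder satisfies $\mathbb E[1_{\mathcal E_s}\|U\|_2^2]\lesssim n_y\nu_s^2+\chi\tau^2$.*

*Proof.* Write $m=m_s$, let all sums run over block $s$, and identify filters of length $p$ with $n_y\times pn_z$ matrices. Put
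$$\hat Q=\frac1m\sum\mathbf d_t\mathbf d_t^\top,\qquad\hat N=\frac1m\sum\mathbf e_t\mathbf d_t^\top,\qquad\eta=\frac1{2\sqrt{pn_z}}.$$
Let $\mathcal E_s$ be the event $\|Q^{-1/2}\hat QQ^{-1/2}-I\|\le\eta$.

For a unit vector $v$, the Gaussian process $v^\top Q^{-1/2}\mathbf d_t$ has variance one. By Cauchy–Schwarz, its spectral density is at most $p\chi$. So $m$ consecutive values have a covariance matrix with trace $m$ and norm at most $p\chi$. By the weighted chi-square inequality [21, Lemma 1], their mean square is within $2\sqrt{p\chi x/m}+2p\chi x/m$ of one, with probability at least $1-2e^{-x}$. Taking $x=m\eta^2/(64p\chi)$ and a $1/4$-net of the sphere gives
$$\mathbb P(\mathcal E_s^c)\le2\cdot9^{pn_z}\exp\big(-m/(256\chi p^2n_z)\big).$$
Since $m\ge T/(4\bar s^2)$, this is at most $T^{-3}$ when $c_0$ is large.

Put $Z=\hat NQ^{-1}$ and $\mathbf b_t=H^{\rm Tail}(q)\mathbf z_t$. On $\mathcal E_s$, the normal equations give
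$$U=\hat N(\hat Q^{-1}-Q^{-1})+\frac1m\sum\mathbf b_t\mathbf d_t^\top\hat Q^{-1}-H^{\rm Tail}.$$
The first term has norm at most $2\eta\xi^{-1/2}\|\hat NQ^{-1/2}\|_F$. By orthogonality of martingale differences, $\mathbb E\|\hat NQ^{-1/2}\|_F^2=pn_z\operatorname{Tr}\Psi/m$. The second term is a least squares coefficient and $\hat Q\succeq\xi I/2$, so its squared norm is at most $\frac2{\xi m}\sum\|\mathbf b_t\|^2$. This has mean at most $2\chi\tau^2$. Together with (6), these estimates prove the bound on $U$.

For (7), we may assume that $W$ is real with lags in $\{1,\dots,p\}$. Then $\langle Z,W\rangle=\frac1m\sum\mathbf e_t^\top WQ^{-1}\mathbf d_t$, and $\mathbf e_t$ is independent of $\mathbf d_t$ and the past. Successive conditioning gives
$$\mathbb E\Big[\exp\Big(\langle Z,W\rangle-\frac{\sigma^2}{2m}\operatorname{Tr}(WQ^{-1}\hat QQ^{-1}W^\top)\Big)\,\Big|\,\mathcal F_{s-1}\Big]\le1.$$
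On $\mathcal E_s$ we have $\hat Q\preceq2Q$, so the subtracted term is at most $\nu_s^2\|W\|_2^2/2$. Rescaling $W$ and applying Markov's inequality gives (7). ∎

### D. Finite Data Error

The main analytic step shows that the windowed frequency responses of a low-order system are small in nuclear norm. The constant does not depend on the matrix dimensions or on any separation of the poles.

**Lemma 3.** *Let $R$ be a system of order at most $n$, and put $\gamma_j=\sqrt{2^j\omega(2^j)}$. Then*
$$\sum_{j\ge0}\gamma_j\|R^{(j)}\|_1\lesssim\sqrt{n\,\omega(\Lambda(R))}\ \|R\|_2.$$

*Proof.* We may assume that $R$ has order $r\ge1$. In this proof, $(A,C)$ comes from a minimal realization of $R$ with $A^\top A+C^\top C=I$. Let $\Phi=\Phi_0+C(zI-A)^{-1}B_0$ be the all-pass function of its model space.

*1) Energy of $\Phi$ by lag.* Both Gramians of $(A,B_0,C)$ equal $I$. So for $t\ge0$,
$$\mu_t:=\sum_{u>t}\|\Phi_u\|_F^2=\|CA^t\|_F^2=\|A^tB_0\|_F^2.$$
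This sequence is nonincreasing and sums to $r$.

By the Blaschke–Potapov factorization [15], $\Phi$ is a constant unitary matrix times a product of $r$ factors $I-P_i+\frac{1-\bar a_iz}{z-a_i}P_i$. Here the $P_i$ are rank-one orthogonal projections and the $a_i$ are the poles of $R$. The product rule gives $\|\Phi'(z)\|_F\le\sum_i(1-|a_i|^2)/|z-a_i|^2$ on the circle. The right side has mean $r$ and maximum $\Lambda(R)$, so
$$\sum_{t\ge0}(t+1)\mu_t\le\sum_uu^2\|\Phi_u\|_F^2=\|\Phi'\|_2^2\le r\Lambda(R).$$
Jensen's inequality now gives
$$\sum_{t\ge0}\mu_t\,\omega(t+1)\le r\,\omega(\Lambda(R)).\tag{8}$$

*2) Windows of $\Phi$.* For $k\ge1$, put $\ell=2^{k-1}$ and $g(t)=(1-|t|/\ell)_+$. Then $\varphi_k(t)=g(t-2\ell)+\frac12g(t-3\ell)$. Since $g$ is the coefficient sequence of a Fejér kernel, every bounded $W$ satisfies
$$\|W^{(k)}\|_\infty\le\tfrac32\|W\|_\infty.\tag{9}$$
This also holds for $k=0$, where the window selects a single coefficient.

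For $i\in\{2,3\}$, write $(i-1)\ell=a+b$ with integers $a,b\ge\lfloor\ell/2\rfloor$. Then
$$\sum_ug(u-i\ell)\Phi_uz^{-u}=\frac{z^{-a-b-1}}{\ell}\Big(\sum_{t=0}^{\ell-1}CA^{a+t}z^{-t}\Big)\Big(\sum_{t=0}^{\ell-1}A^{b+t}B_0z^{-t}\Big).$$
Each bracket has squared $\|\cdot\|_2$ norm at most $\ell\mu_{\lfloor\ell/2\rfloor}$. Since $\|GG'\|_1\le\|G\|_2\|G'\|_2$, we get $\|\Phi^{(k)}\|_1\le\frac32\mu_{\lfloor2^{k-2}\rfloor}$. For $k=0$, the same bound follows from $\|CB_0\|_*\le\mu_0$.

For $k\ge3$, monotonicity of $\mu_t$ bounds $\gamma_k^2\mu_{2^{k-2}}$ by a universal multiple of $\sum_{2^{k-3}\le t<2^{k-2}}\mu_t\,\omega(t+1)$. For $k\le2$, we have $\gamma_k^2\mu_{\lfloor 2^{k-2}\rfloor}\lesssim\mu_0\,\omega(1)$. Thus (8) gives
$$\sum_k\gamma_k^2\|\Phi^{(k)}\|_1\lesssim n\,\omega(\Lambda(R)).\tag{10}$$

*3) Duality.* Let $W_j(z)$ be the partial isometry in the polar decomposition of $R^{(j)}(z)$. Fix $j_0$ and put $G=\sum_{j\le j_0}\gamma_jW_j^{(j)}$. Windowing is self-adjoint, and the columns of $R$ lie in the model space of $\Phi$. So (1) gives
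$$\sum_{j\le j_0}\gamma_j\|R^{(j)}\|_1=\langle R,G\rangle\le\|R\|_2\,\|P_-(\Phi^*G)\|_2.$$

The function $\Phi_0^*G$ has only positive lags. So does $(\Phi^{(k)})^*W_j^{(j)}$ when $j\ge k+2$. Hence $P_-(\Phi^*G)=P_-\sum_kM_k$, where
$$M_k=(\Phi^{(k)})^*\sum_{j\le\min\{j_0,k+1\}}\gamma_jW_j^{(j)}.$$
The ratios $\gamma_{j+1}/\gamma_j$ lie in $[\sqrt2,2]$. With (9), this gives $\|M_k\|_\infty\lesssim\gamma_k$ and $\|M_k\|_1\lesssim\gamma_k\|\Phi^{(k)}\|_1$. Therefore
$$\Big\|\sum_kM_k\Big\|_2^2\le2\sum_k\|M_k\|_1\sum_{k'\le k}\|M_{k'}\|_\infty\lesssim\sum_k\gamma_k^2\|\Phi^{(k)}\|_1.$$
Apply (10) and let $j_0\to\infty$. ∎

We also need a standard property of thresholding; compare [12].

**Lemma 4.** *For matrices $R,Z,U$ of equal size,*
$$\|\mathcal S_\lambda(R+Z+U)-R\|_F\le\sqrt{2\lambda\|R\|_*}+\|\mathcal S_\lambda(Z)\|_F+\|U\|_F.$$

*Proof.* Put $Z'=Z-\mathcal S_\lambda(Z)$, $X=\mathcal S_\lambda(R+Z')$ and $G=R+Z'-X$. Then $\|Z'\|\le\lambda$, $\|G\|\le\lambda$ and $\langle G,X\rangle=\lambda\|X\|_*$. Hence
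$$\|X-R\|_F^2=\operatorname{Re}\langle Z'-G,X-R\rangle\le2\lambda\|R\|_*.$$
The map $\mathcal S_\lambda$ is the proximal map of $\lambda\|\cdot\|_*$, so it is nonexpansive. This accounts for the other two terms. ∎

Let $\mathcal G_s=\mathcal E_1\cap\dots\cap\mathcal E_s$, and define
$$\epsilon_s=\mathbb E\big[1_{\mathcal G_s}\|\hat H_s-\bar H\|_2^2\big],\qquad\epsilon_0=\|\bar H\|_2^2,\qquad\beta^2=\|H^\star-\bar H\|_2^2+\chi\tau^2.$$

**Lemma 5.** *The filter $F$ of round $s$ satisfies*
$$\mathbb E\big[1_{\mathcal G_s}\|F-\bar H\|_2^2\big]\lesssim\nu_s\sqrt{D\epsilon_{s-1}}+\nu_s^2D+\beta^2.$$

*Proof.* Write $\nu=\nu_s$ and $\bar U=U+H^\star-\bar H$. On $\mathcal E_s$ we have $Y=\bar H+Z+\bar U$, and so
$$P_+(\Theta^*Y)=R+\tilde Z+\tilde U,\qquad\tilde Z=P_+(\Theta^*Z),\qquad\|\tilde U\|_2\le\|\bar U\|_2.$$
The lags of $\tilde Z$ lie in $\{1,\dots,p\}$.

Let $\operatorname{av}_j$ denote the average over the $N_j$-th roots of unity. Each lag lies in at most two of the intervals $I_j$, and $\sum_j\varphi_j^2\le1$. The discrete Parseval identity and Lemma 4 give
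$$\|\hat R-R\|_2^2\lesssim\sum_j\lambda_j\operatorname{av}_j\|R^{(j)}\|_*+\sum_j\operatorname{av}_j\|\mathcal S_{\lambda_j}(\tilde Z^{(j)})\|_F^2+\|\bar U\|_2^2.\tag{11}$$

*1) The first sum.* Compare each sample with the mean over an adjacent arc. Then use Bernstein's inequality for trigonometric polynomials, which holds for any norm on the coefficients. This gives
$$\operatorname{av}_j\|R^{(j)}\|_*\le\|R^{(j)}\|_1+\frac{2\pi}{N_j}\|(R^{(j)})'\|_1\le(1+2\pi)\|R^{(j)}\|_1.$$
By Lemmas 1 and 3, the first sum in (11) is $\lesssim\nu\sqrt D\,\|\hat H_{s-1}-\bar H\|_2$.

*2) The second sum.* Condition on $\mathcal F_{s-1}$, which fixes $\Theta$. Let $M$ be the value of $\tilde Z^{(j)}$ at a root of unity. For complex unit vectors $u,v$, we have $u^*Mv=\langle Z,\Theta W\rangle$ for a fixed $W$ with $\|W\|_2^2=\sum_t\varphi_j(t)^2\le N_j$. Apply (7) over $1/4$-nets of the two spheres, which give at most $9^{4n_z}$ pairs. We obtain
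$$\mathbb P\big(\mathcal E_s,\ \|M\|^2>8\nu^2N_j(9n_z+x)\ \big|\ \mathcal F_{s-1}\big)\le e^{-x}.$$
Now $\lambda_j^2\ge8\nu^2N_j(9n_z+3\omega(2^j))$ and $\|\mathcal S_{\lambda_j}(M)\|_F^2\le n_y(\|M\|^2-\lambda_j^2)_+$. Integrating the tail gives
$$\mathbb E\big[1_{\mathcal E_s}\|\mathcal S_{\lambda_j}(M)\|_F^2\,\big|\,\mathcal F_{s-1}\big]\le8n_y\nu^2N_je^{-3\omega(2^j)}.$$
Only indices with $2^{j-1}<p$ contribute. So, on $\mathcal E_s$, the second sum in (11) has conditional mean at most
$$8\nu^2\sum_j2^{j+1}(1+2^{j-1}/n)^{-3}\lesssim n\nu^2.$$

*3) The remaining terms.* The projection $\Pi_{\mathcal K_{s-1}}Z$ has at most $2nn_z$ coordinates in an $\mathcal F_{s-1}$-measurable orthonormal basis. By (7),
$$\mathbb E\big[1_{\mathcal E_s}\|\Pi_{\mathcal K_{s-1}}Z\|_2^2\big]\lesssim nn_z\nu^2.$$
Lemma 2 gives $\mathbb E[1_{\mathcal E_s}\|\bar U\|_2^2]\lesssim\nu^2D+\beta^2$. Truncation gives $\|F-\bar H\|_2\le\|\tilde F-\bar H\|_2+\|H^\star-\bar H\|_2+\tau$.

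Combine these bounds through the identity of Lemma 1, and use $\mathbb E[1_{\mathcal G_{s-1}}\|\hat H_{s-1}-\bar H\|_2]\le\sqrt{\epsilon_{s-1}}$. ∎

### E. Model Reduction Error

The Hankel operator $\operatorname{Hank}(G)$ maps an input $x=P_-x$ to $P_+(Gx)$. We use the optimal Hankel-norm approximation theorem [17]. It states that, for every system $G$ and every $k$, there is a system $G'$ of order at most $k$ such that $\|\operatorname{Hank}(G)-\operatorname{Hank}(G')\|$ equals the $(k+1)$-th singular value of $\operatorname{Hank}(G)$. The system $G'$ can be computed from a balanced realization of $G$.

**Lemma 6.** *The space $\mathcal K=\mathrm{Reduce}_\nu(F)$ has dimension at most $2n$, and*
$$\|F-\Pi_{\mathcal K}F\|_2\le4\nu+8\|F-\bar H\|_2.$$

*Proof.* We may assume that $N:=pn_y>2n$. Define the isometry $\mathcal Ox=\sum_{t=1}^px_tz^{-t}$. Then $F=\mathcal O\mathsf B$ and $\mathcal O\mathsf Ax=P_+(z\,\mathcal Ox)$.

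*1) The search stops once $\delta\ge\|F-\bar H\|_2$.* Let $\bar{\mathcal K}$ be the model space of a minimal realization of $\bar H$. Define $\bar X$ by
$$x^\top\bar Xx=\operatorname{dist}(\mathcal Ox,\bar{\mathcal K})^2.$$
Then $0\preceq\bar X\preceq I$, and $I-\bar X$ has rank at most $n$. The contraction $f\mapsto P_+(zf)$ preserves $\bar{\mathcal K}$, so $\mathsf A^\top\bar X\mathsf A\preceq\bar X$. Also $\operatorname{Tr}(\mathsf B^\top\bar X\mathsf B)\le\|F-\bar H\|_2^2\le\delta^2$. Thus $X'=(X+\bar X)/2$ is feasible for (3).

Let $0<\kappa_1\le\dots\le\kappa_N\le1$ be the eigenvalues of $X$. The $i$-th smallest eigenvalue of $X'$ is at least $\kappa_i/2$. For $i>n$ it is also at least $(1+\kappa_{i-n})/2$, because $X'$ differs from $(X+I)/2$ by a matrix of rank at most $n$. Hence
$$\log\det X'\ge\sum_{i\le n}\log\frac{\kappa_i}2+\sum_{i\le N-n}\log\frac{1+\kappa_i}2\ge\sum_{i\le n}\log\kappa_i-2n\log2+\sum_{i>n}\log\frac{1+\kappa_i}2.$$
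Since $\log\det X\ge\log\det X'-1$, it follows that
$$\sum_{i>n}\log\frac{1+\kappa_i}{2\kappa_i}\le2n\log2+1\le(n+1)\log4.$$
The terms are nonnegative and nonincreasing in $i$. So the term with $i=2n+1$ is at most $\log4$, which means that $\kappa_{2n+1}\ge1/7$. The search therefore ends with $\delta\le\max\{\nu,2\|F-\bar H\|_2\}$.

*2) The error at the final $\delta$.* For $x=\sum_{k\ge0}x_kz^k$, put $\zeta(x)=\sum_k\mathsf A^k\mathsf Bx_k$. Then $P_+(Fx)=\mathcal O\zeta(x)$, and a telescoping sum gives
$$\|X^{1/2}\zeta(x)\|=\|P_+(F_Xx)\|_2\le\|Vx\|_2.$$
Multiplication by $V$ is a bijection of the range of $P_-$. With $G=P_+(FV^{-1})$, we have $\operatorname{Hank}(G)(Vx)=\mathcal O\zeta(x)$. So $\operatorname{Hank}(G)$ is $\mathcal OX^{-1/2}$ composed with a contraction. Its $(2n+1)$-th singular value is therefore at most $\kappa_{2n+1}^{-1/2}\le\sqrt7$.

Let $G'$ be the Hankel-norm approximant. The range of $\operatorname{Hank}(G')$ lies in $\mathcal K$. For each constant coordinate vector $v$, we have $Fv=\operatorname{Hank}(G)(Vv)$, and so $\operatorname{dist}(Fv,\mathcal K)\le\sqrt7\|Vv\|_2$. Summing over $v$ gives
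$$\|F-\Pi_{\mathcal K}F\|_2^2\le7\|V\|_2^2=7\big(\operatorname{Tr}(\mathsf B^\top X\mathsf B)+\delta^2\big)\le14\delta^2.\qquad∎$$

We can now finish the proof of Theorem 1. Lemmas 5 and 6 and the arithmetic-geometric mean inequality give a universal $c$ such that
$$\epsilon_s\le\tfrac14\epsilon_{s-1}+c\,(\nu_s^2D+\beta^2).$$
We have $\nu_s^2\le8\sigma^2(\bar s+1-s)^2/(\xi T)$ and $\sum_kk^24^{-k}<\infty$. Also $4^{-\bar s}\le T^{-2}$ and $\epsilon_0\lesssim n_yL^2+\beta^2$. Iterating the recursion gives
$$\epsilon_{\bar s}\lesssim\frac{\sigma^2D}{\xi T}+\beta^2+\frac{n_yL^2}{T^2}.$$

By (6), the final scaling is a projection onto a ball that contains $H^\star$. It does not increase the distance to $H^\star$, and it ensures that $\|\hat H-H^\star\|_2^2\le4n_yL^2$. Since $\mathbb P(\mathcal G_{\bar s}^c)\le T^{-2}$,
$$\mathbb E\|\hat H-H^\star\|_2^2\le2\epsilon_{\bar s}+2\beta^2+4n_yL^2/T^2.$$
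Substituting this into (5) proves (4). ∎

## IV. Discussion

We first show that the rate cannot be improved, even if the controller is known and computation is unlimited.

Fix $\Psi$ and a controller with $A^F$ stable. Let $J_0$ be the closed-loop map for the plant $\mathbf y=\mathbf e$, and assume that $J_0$ is invertible on the unit circle. Fix $n\ge2$, $\Lambda\ge n$, $L>0$, $\rho\in[1/2,1)$ and $\varepsilon>0$. Let $\mathcal C$ be the class of plants of order at most $n$ that give a stable loop and satisfy (2), $\Lambda(H^\star)\le\Lambda$ and $\|J-J_0\|_\infty\le\varepsilon$.

**Theorem 2.** *Let $\sigma^2=\|\Psi\|$ and $\Lambda_0=\min\{\Lambda,1/(1-\rho)\}$. Then*
$$\liminf_{T\to\infty}\ T\,\inf_{\hat H}\,\sup_{\mathcal C}\Big(\mathbb E\|\mathbf y_t-\hat{\mathbf y}_t\|^2-\|\mathbf e\|_{\mathcal P}^2\Big)\gtrsim\sigma^2n\Big(n_z+\log\big(1+\Lambda_0/n\big)\Big).$$
*The infimum is over all stable, strictly causal, time-invariant linear predictors computed from $\mathbf z_1,\dots,\mathbf z_T$.*

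*Proof.* Let $w$ be a unit eigenvector of $\Psi$ with eigenvalue $\sigma^2$. Let $f$ be a system with $n_z$ inputs and $k$ outputs. Let $\Sigma$ be the covariance of $f(q)\mathbf z_t$ when $\mathbf y=\mathbf e$, and put $|\theta|^2=\theta^\top\Sigma\theta$.

Suppose that a finite set $\mathcal T\subset\mathbb R^k$ has at least four elements and satisfies the following conditions.

- Each $\theta^\top f$ has order at most $n$, delay at most $\Lambda$, and poles in $|z|<\rho$.
- For distinct $\theta,\theta'\in\mathcal T$, we have $|\theta|^2\le\frac14\sigma^2\log|\mathcal T|$ and $|\theta-\theta'|^2\gtrsim\sigma^2\log|\mathcal T|$.

We claim that the lower limit is then $\gtrsim\sigma^2\log|\mathcal T|$.

The system $H_\theta=T^{-1/2}w\theta^\top f$ is the Kalman filter of a plant of order at most $n$. By the small gain theorem, this plant lies in $\mathcal C$ for large $T$, and its closed-loop map tends uniformly to $J_0$. By (5), the loss of any $\hat H$ is at least $(1-o(1))\|(\hat H-H_\theta)J_0\|_2^2$, uniformly in $\hat H$. Also $\|(H_\theta-H_{\theta'})J_0\|_2^2=|\theta-\theta'|^2/T$.

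The joint state of the controller and of $f$ is the state of a fixed stable system driven by $(\mathbf y,\mathbf v)$. Reveal this state at time $1$, together with $(\mathbf y_t,\mathbf v_t)$ for $1\le t\le T$. These determine the data. We compute the Kullback–Leibler divergence of their law under $\theta$ from their law under $0$.

The initial state is a centered Gaussian on a fixed reachable subspace. It is nondegenerate there when $\theta=0$, and its covariance converges as $T\to\infty$. So it contributes $o(1)$. Given the past, $\mathbf y_t$ is Gaussian with covariance $\Psi$ and mean $H_\theta(q)\mathbf z_t$. By the chain rule, the divergence tends to $|\theta|^2/(2\sigma^2)\le\frac18\log|\mathcal T|$.

By Fano's inequality, every rule for selecting $\theta$ has worst-case error probability at least $3/8-o(1)$. Selecting the $H_\theta$ nearest to $\hat H$ proves the claim. We apply it to two families.

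*1) The term $nn_z$.* Let $f$ stack $z^{-1}I,\dots,z^{-n}I$, so that $k=nn_z$ and $\Sigma\succ0$. Each $\theta^\top f$ has one output, order at most $n$, and all poles at zero. Its delay is therefore at most $n$. The unit ball of $|\cdot|$ contains a $1/2$-separated set with at least $2^k$ points. Rescaling it gives the bound $\sigma^2nn_z$. This proves the theorem when $\Lambda_0/n$ is below any fixed universal constant.

*2) The logarithmic term.* Assume that $\Lambda_0/n$ is large. Put $N=\lfloor\Lambda_0/3\rfloor$ and $h=\lfloor n/2\rfloor$. Let the rows of $f$ be
$$f_j(z)=\sum_{t\ge0}e^{-t/N}\cos(2\pi jt/N)\,z^{-t-1}\,[\,0\ \ w^\top],\qquad1\le j<N/2.$$
If $\theta$ has $h$ nonzero entries, then $\theta^\top f$ has order at most $n$. Its poles are distinct roots of $a^N=e^{-1}$. Their modulus is less than $\rho$, since $1/N\ge3(1-\rho)>\log(1/\rho)$. Summing over all $N$ roots bounds the delay by $N(1+e^{-1})/(1-e^{-1})\le\Lambda$.

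Moreover,
$$|\theta|^2=\sigma^2\sum_{t\ge0}e^{-2t/N}\Big(\sum_j\theta_j\cos(2\pi jt/N)\Big)^2.$$
The bracket has energy $N\|\theta\|^2/2$ over each period, so $\Sigma$ has condition number at most $e^2$.

For $k\ge4h$, there is a set of binary vectors of length $k$ and weight $h$, with pairwise Hamming distances above $h/2$, whose log-cardinality is at least $0.233\,h\log(k/h)$ [22, Lemma 4.10]. Rescaling this set gives the bound $\sigma^2n\log(1+\Lambda_0/n)$. ∎

REDAR does not need to know the plant order. That property can be recovered by selecting $n$ on held-out data.

**Corollary 1.** *Run Algorithm 1 on the first half of the data with $n=2^k$ for $k=0,\dots,\bar k$, giving predictors $\hat H^k$. Let $Y$ be the VARX fit on the remaining $m$ samples, and put $\nu^2=2\sigma^2/(\xi m)$. Choose $\hat k$ to minimize $\|Y-\hat H^k\|_2^2+16\nu^2k$. After enlarging $c_0$, the predictor $\hat H^{\hat k}$ satisfies (4) for all $1\le n\le2^{\bar k}$ simultaneously.*

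*Proof.* Take $k$ with $n\le2^k<2n$, and apply Lemma 2 to the second half of the data. By (7) and a union bound, there is a random $x\ge0$ with mean at most $2$ such that, on the event of that lemma,
$$\langle Z,\hat H^l-\hat H^k\rangle\le\nu\sqrt{2(l+x)}\,\|\hat H^l-\hat H^k\|_2\quad\text{for all }l.$$
Put $\Delta=\hat H^{\hat k}-\hat H^k$. The choice of $\hat k$ gives
$$\|\hat H^{\hat k}-H^\star\|_2^2\le\|\hat H^k-H^\star\|_2^2+2\langle Z+U,\Delta\rangle+16\nu^2(k-\hat k).$$
The middle term is at most $\|\Delta\|_2^2/4+16\nu^2(\hat k+x)+8\|U\|_2^2$. Hence
$$\|\hat H^{\hat k}-H^\star\|_2^2\le3\|\hat H^k-H^\star\|_2^2+32\nu^2(k+x)+16\|U\|_2^2.$$
Off the event, the left side is at most $4n_yL^2$. Take expectations, use $k\le n\le D$ and the $\mathcal H_2$ bound from Section III-E, and apply (5). ∎

**Remark 1 (Computation).** There are $O(\log T)$ rounds. Apart from routine state-space operations, each uses one least squares fit, $O(p)$ small SVDs, $O(\log(2+\|F\|_2/\nu))$ instances of (3), one spectral factorization and one Hankel-norm approximation.

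Put $a=\min\{1,\delta^2/\|F\|_2^2\}/(2p)$. The feasible set of (3) lies in the spectral-norm unit ball, and it contains the ball of radius $a/4$ about $a\operatorname{diag}(I,2I,\dots,pI)$. So the ellipsoid method reaches the required accuracy in time polynomial in $pn_y$ and $\log(2+\|F\|_2/\nu)$.

The other steps reduce to matrix factorizations and to Lyapunov and Riccati equations of polynomial size. We count these as exact operations, as is usual for balanced truncation. Rounding errors are not analyzed.

**Remark 2 (Extent of optimality).** On $\mathcal C$ with $\varepsilon$ small, $\chi$ can be taken to be a universal multiple of $\|J_0\|_\infty^2\|J_0^{-1}\|_\infty^2$. Up to this factor, Theorems 1 and 2 agree for all $n\ge2$, all $n_u,n_y$, and all $n\le\Lambda\le1/(1-\rho)$.

If the delay is left unconstrained, they still agree when $1/(1-\rho)\ge n^2$ or $n_z\ge\log n$. In the remaining range, our upper bound may have an extra term $n\log(2\min\{n,\log T\})$ in $D$. We do not claim that the dependence on $\chi$ or the burn-in time is optimal. We also do not claim these rates for unmodified balanced truncation.

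## V. Example

Take $\Psi=\sigma^2I$ and the static feedback $\mathbf u_t=D_1^F\mathbf y_t+\sigma\mathbf v_t$, with $\|D_1^F\|\le1$. The singular values of
$$J_0=\sigma\begin{bmatrix}D_1^F&I\\I&0\end{bmatrix}$$
lie in $[\sigma/2,2\sigma]$. With $\varepsilon=\sigma/4$, we may use $\xi=\sigma^2/16$, and then $\chi\le81$ throughout $\mathcal C$.

For $2\le n\le\Lambda\le1/(1-\rho)$ and all large $T$, the minimax excess error is therefore within universal constants of
$$\frac{\sigma^2n}{T}\Big(n_u+n_y+\log\big(1+\Lambda/n\big)\Big),$$
and Algorithm 1 attains it. The first two terms count the parameters of the plant. The last is the cost of locating about $n/2$ weak resonances among roughly $\Lambda$ distinguishable frequencies.

## VI. Conclusion

A VARX fit followed by Hankel model reduction can attain the minimax prediction rate in closed loop, provided that the reduction is suitably weighted and is alternated with a shrinkage step. The finite data term $p/\sqrt T$ of [1] is replaced by a term of order $1/T$ that stays bounded as the autoregressive order grows. The bound is uniform over nearly nonminimal plants, adapts to the unknown order and delay, and needs no nonconvex optimization. Removing the factor $\chi$ and testing the method numerically are left for future work.
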